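# A direct proof of robust approximate simulation for quantized continuous-time systems via a control interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models allow a controller to be designed on a lattice of states and then transferred to a continuous plant. Yu and Dimarogonas showed that an uncertain continuous-time system, driven in feedback through an admissible control interface, robustly approximately simulates its state-space abstraction. Their theorem assumes a Lyapunov function for the two systems, a Lipschitz output map, and an explicit smallness condition on the lattice parameter and the disturbance. Its proof passes through a practical stability theorem, which rests on an ultimate boundedness lemma. In this note, we prove the theorem in a few lines, with the same hypotheses and constants, and use neither result. The desired precision determines a level of the Lyapunov function, and one differentiation shows that this level is never exceeded. The argument also works under a weaker smallness condition. In a scalar example, this condition gives the exact worst-case error of the interface.

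*Key words:* Symbolic models, control interface, robust approximate simulation, invariant sublevel sets.

## 1 Introduction

Symbolic control replaces a continuous plant, the concrete system, by a discrete model on which logical specifications can be handled algorithmically [9]. A design for the model is useful only if the plant can follow it. Approximate simulation [2] expresses this requirement as a bound on the distance between outputs. For incrementally stable switched systems, such bounds were obtained in [4] by sampling time and quantizing the state. In hierarchical control [3], they are enforced by a feedback, called an interface, that converts abstract inputs into concrete ones.

Yu and Dimarogonas combined state quantization with an interface and obtained a bound valid at every time instant, first without disturbances [10] and then with them [11]. The main theorem of [11], Theorem 3.2 there, is proved in three stages. An ultimate boundedness lemma is taken from Lemma 4.4 and Theorem 4.18 of [6]. The Lyapunov inequality is then converted into a decay condition outside a ball, which gives a stability estimate with a decaying transient and separate gains for quantization and disturbance. Finally, this estimate is compared with the desired precision. We know of no other proof of that theorem.

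This note starts from the precision and works backwards. Because the two systems are initially close, there is no need to show that they approach each other, and the first two stages can be dropped. The contributions are the following.

- i) We prove Theorem 3.2 of [11] using only the chain rule, the monotonicity of one scalar function, and the triangle inequality (Theorem 3.1). As in the original proof, the concrete input is generated by feedback. Example 2 shows that this cannot be avoided.
- ii) With the same assumptions on the Lyapunov function, the interface and the output map, we obtain a weaker smallness condition (Theorem 3.2). Example 1 shows that the resulting error bound can be exact.
- iii) For incrementally quadratic systems with unconstrained input that satisfy the matrix inequality of [11], we recover Theorem 4.1 of [11] from the weaker condition.

Invariance of a sublevel set is a classical tool, and we do not claim it as new. The relation in [4] is a sublevel set determined by the precision. Girard and Pappas [3, Theorem 1] bound the output error through invariance, and Kurtz, Wensing and Lin [7, Theorem 4] extend their exit-time argument to disturbed linear systems. Huang et al. [5, Theorem 4.2] obtain invariance for linear systems from the comparison lemma, while Niu, Girard and Scarciotti [8, Theorem 2] treat nonlinear systems through a class $\mathcal{KL}$ estimate. The abstractions in [3,5,7,8] are not quantized.

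The closest arguments are those of Yu and Dimarogonas themselves. Theorem 2 of [10] argues directly when the Lyapunov function is nonincreasing. Theorem 3 of [10] allows an offset in the Lyapunov inequality, under an additional subadditivity assumption. Section 4 of [11] integrates that inequality for a quadratic function in order to bound the inputs. What we add is the observation that the hypotheses of the general theorem already make a suitable sublevel set invariant.

Section 2 fixes the notation and the system. Section 3 contains the theorem and its complete proof. Section 4 treats incrementally quadratic systems, Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|w\|_\infty=\sup_t\|w(t)\|$ for a signal $w$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing bijections of $[0,\infty)$ onto itself. It is closed under composition and inversion.

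For $\eta>0$, the lattice $[\mathbb R^n]_\eta$ consists of the points whose coordinates are integer multiples of $2\eta/\sqrt n$. The quantizer $Q_\eta:\mathbb R^n\to[\mathbb R^n]_\eta$ rounds each coordinate to a nearest multiple, with a fixed rule for ties. Hence $\|x-Q_\eta(x)\|\le\eta$ for all $x$.

### 2.2 System properties

The concrete system is

$$
\Sigma:\quad \dot x_1(t)=f(t,x_1(t),u(t),w(t)),\qquad y_1(t)=h(x_1(t)). \tag{1}
$$

It has state $x_1(t)\in\mathbb R^n$, output $y_1(t)\in\mathbb R^l$, input $u(t)\in U\subseteq\mathbb R^m$ and disturbance $w(t)\in W\subseteq\mathbb R^{n_w}$. The set of disturbance signals with values in $W$ is denoted by $\mathcal W$.

A solution of a differential equation is a locally absolutely continuous curve that satisfies it almost everywhere on an interval $[0,\tau)$, where $0<\tau\le\infty$. As in [11], the definitions below presuppose that the closed-loop solutions they mention exist. Our estimates hold for every such solution on its whole interval of definition, and "for all $t$" refers to that interval.

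## 3 Main results

### 3.1 Control interface and Lyapunov function

We recall the setting of [11]. Let $f_d(t,x,v)=f(t,x,v,0)$ be the nominal vector field. The abstract system is

$$
\Sigma':\quad \dot{\hat x}_2(t)=f_d(t,\hat x_2(t),v(t)),\qquad x_2(t)=Q_\eta(\hat x_2(t)),\qquad y_2(t)=h(x_2(t)), \tag{2}
$$

with $\hat x_2(0)=x_2(0)\in[\mathbb R^n]_\eta$. The abstract input satisfies $v(t)\in U'(t)$, where the nonempty sets $U'(t)\subseteq\mathbb R^m$ are chosen by the designer. We write $\mathcal U'$ for the set of these input signals. The initial pair $(x_1(0),x_2(0))$ is taken from

$$
\hat X_0=\{(x_0,x_0')\in\mathbb R^n\times[\mathbb R^n]_\eta:\ \|x_0-x_0'\|\le\eta\}.
$$

A control interface is a map $u_v$ that couples the systems through

$$
u(t)=u_v(t,v(t),x_1(t),x_2(t)). \tag{3}
$$

**Definition 3.1** ([11]). The interface $u_v$ is *admissible*, with input map $U'$, if the signal (3) stays in $U$ for every initial pair in $\hat X_0$, every $v\in\mathcal U'$ and every $w\in\mathcal W$.

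In [11], the next notion certifies a property called $\eta$-approximate controlled global practical stability ($\eta$-CGPS). We keep the name, although we will not use that property.

**Definition 3.2** ([11]). A smooth function $V:[0,\infty)\times\mathbb R^n\times\mathbb R^n\to[0,\infty)$ is an *$\eta$-CGPS Lyapunov function* with interface $u_v$ if there are $\underline\alpha,\bar\alpha,\sigma_1,\sigma_2\in\mathcal K_\infty$ and $\mu>0$ such that

$$
\underline\alpha(\|x-x'\|)\le V(t,x,x')\le\bar\alpha(\|x-x'\|) \tag{4}
$$

and

$$
\begin{aligned}
\frac{\partial V}{\partial t}&+\frac{\partial V}{\partial x}f\big(t,x,u_v(t,v,x,Q_\eta(x')),w(t)\big)+\frac{\partial V}{\partial x'}f_d(t,x',v)\\
&\le-\mu V(t,x,x')+\sigma_1(\eta)+\sigma_2(\|w\|_\infty)
\end{aligned} \tag{5}
$$

for all $t,x,x'$, all $v\in U'(t)$ and all $w\in\mathcal W$.

We abbreviate $\kappa=\underline\alpha^{-1}\circ\bar\alpha$. By (4), $\kappa(s)\ge s$ for all $s\ge0$.

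### 3.2 Construction of symbolic models

**Definition 3.3** ([11]). Let $\varepsilon>0$ and $\tilde\varepsilon\ge0$. The system $\Sigma$ *robustly approximately simulates* $\Sigma'$ with parameters $(\varepsilon,\tilde\varepsilon)$, written $\Sigma'\preceq_{\mathcal S}^{(\varepsilon,\tilde\varepsilon)}\Sigma$, if the following hold.

- i) Every $x_0\in\mathbb R^n$ belongs to a pair $(x_0,x_0')\in\hat X_0$.
- ii) For every initial pair in $\hat X_0$ and every $v\in\mathcal U'$, there is a control for $\Sigma$, with values in $U$, under which $\|y_1(t)-y_2(t)\|\le\varepsilon$ for all $t$ and all $w\in\mathcal W$ with $\|w\|_\infty<\tilde\varepsilon$.

**Remark 3.1.** The control in ii) is a feedback law, the same for all disturbances. It is written in [11] as an input signal $u$, but the proof there generates $u$ by (3), so that $u$ responds to $w$ through $x_1$. If one open-loop signal had to serve for all disturbances, the theorem would be false; see Example 2.

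**Assumption 3.1** ([11]). There is $\rho>0$ such that $\|h(x)-h(x')\|\le\rho\|x-x'\|$ whenever

$$
\|x-x'\|\le\varepsilon+\kappa(\varepsilon)+\underline\alpha^{-1}\Big(\frac{\sigma_1(\varepsilon)+\sup_{w\in\mathcal W}\sigma_2(\|w\|_\infty)}{\mu}\Big).
$$

We will use this only for $\|x-x'\|\le\varepsilon$. The following is Theorem 3.2 of [11], with the disturbance term of its smallness condition moved to the left-hand side.

**Theorem 3.1.** *Let $\varepsilon>0$, let $V$ be an $\eta$-CGPS Lyapunov function for (1) and (2) with an admissible interface $u_v$, and let Assumption 3.1 hold. Suppose that every $w\in\mathcal W$ satisfies*

$$
\|w\|_\infty<\tilde\varepsilon:=\sigma_2^{-1}\Big(\frac\mu4\,\underline\alpha\big(\kappa^{-1}(\varepsilon/\rho)\big)\Big) \tag{6}
$$

*and*

$$
\eta+\kappa(\eta)+\kappa\Big(\underline\alpha^{-1}\Big(\frac{4\sigma_1(\eta)}{\mu}\Big)\Big)+\kappa\Big(\underline\alpha^{-1}\Big(\frac{4\sigma_2(\|w\|_\infty)}{\mu}\Big)\Big)<\frac\varepsilon\rho. \tag{7}
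$$

*Then $\Sigma'\preceq_{\mathcal S}^{(\varepsilon,\tilde\varepsilon)}\Sigma$, and the feedback (3) realizes the relation.*

**Proof:** For item i), take $x_0'=Q_\eta(x_0)$. For item ii), fix an initial pair in $\hat X_0$ and signals $v\in\mathcal U'$, $w\in\mathcal W$. Apply (3), which takes values in $U$ by admissibility.

By (7), each of the three nonnegative terms containing $\kappa$ is less than $\varepsilon/\rho-\eta$. Set $c=\underline\alpha(\varepsilon/\rho-\eta)$. Since $\underline\alpha\circ\kappa=\bar\alpha$ and $\kappa(s)\ge s$, the numbers $\bar\alpha(\eta)$, $4\sigma_1(\eta)/\mu$ and $4\sigma_2(\|w\|_\infty)/\mu$ are all less than $c$. In particular,

$$
\bar\alpha(\eta)\le c,\qquad \sigma_1(\eta)+\sigma_2(\|w\|_\infty)\le\mu c. \tag{8}
$$

Consider the locally absolutely continuous function

$$
g(t)=e^{\mu t}\big(V(t,x_1(t),\hat x_2(t))-c\big).
$$

By (4), (5) and (8),

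$$
g(0)\le\bar\alpha(\eta)-c\le0,\qquad \dot g(t)\le e^{\mu t}\big(\sigma_1(\eta)+\sigma_2(\|w\|_\infty)-\mu c\big)\le0\quad\text{a.e.} \tag{9}
$$

Hence $g\le0$, that is, $V\le c$ along the solution. By (4), $\|x_1(t)-\hat x_2(t)\|\le\varepsilon/\rho-\eta$, and so $\|x_1(t)-x_2(t)\|\le\varepsilon/\rho$. Cut the segment from $x_1(t)$ to $x_2(t)$ into pieces of length at most $\varepsilon$, apply Assumption 3.1 to each piece, and add. This gives

$$
\|y_1(t)-y_2(t)\|\le\rho\|x_1(t)-x_2(t)\|\le\varepsilon.\qquad\square
$$

The proof of the main theorem is now complete. The rest of the note records what else the argument gives.

**Theorem 3.2.** *Let $\varepsilon$, $V$ and $u_v$ be as in Theorem 3.1, except that $\sigma_1,\sigma_2$ may be any nonnegative functions, and let Assumption 3.1 hold. Let $\tilde\varepsilon\ge0$ be arbitrary. In place of (6) and (7), suppose that $\eta<\varepsilon/\rho$ and*

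$$
\max\Big\{\bar\alpha(\eta),\ \frac{\sigma_1(\eta)+\sigma_2(\|w\|_\infty)}{\mu}\Big\}\le\underline\alpha\Big(\frac\varepsilon\rho-\eta\Big) \tag{10}
$$

*for all $w\in\mathcal W$ with $\|w\|_\infty<\tilde\varepsilon$. Then $\Sigma'\preceq_{\mathcal S}^{(\varepsilon,\tilde\varepsilon)}\Sigma$ under the feedback (3).*

**Proof:** Condition (10) is (8). The preceding proof used (7) only to obtain $\eta<\varepsilon/\rho$ and (8). It used neither (6) nor any property of $\sigma_1,\sigma_2$ other than nonnegativity. $\square$

**Remark 3.2.** The segment is subdivided because $\varepsilon/\rho$ can exceed the radius in Assumption 3.1 when $\rho$ is small. The proof in [11] applies the assumption to $(x_1(t),x_2(t))$ without checking this radius, and the subdivision justifies that step. Note also that the bound on $\|x_1-\hat x_2\|$ prevents $x_1$ from escaping to infinity in finite time unless $\hat x_2$ does.

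**Remark 3.3.** A stability estimate of the kind in [11, Theorem 3.1] is not needed above, but the same function yields one. For bounded $w$, take $c=(\sigma_1(\eta)+\sigma_2(\|w\|_\infty))/\mu$ in the definition of $g$. Then $\dot g\le0$ by (5), so $V\le e^{-\mu t}\bar\alpha(\|x_0-x_0'\|)+c$ along the solution. A sum of three numbers is at most three times the largest, and therefore

$$
\begin{aligned}
\|x_1(t)-x_2(t)\|\le{}&\underline\alpha^{-1}\big(3e^{-\mu t}\bar\alpha(\|x_0-x_0'\|)\big)\\
&+\eta+\underline\alpha^{-1}\big(3\sigma_1(\eta)/\mu\big)+\underline\alpha^{-1}\big(3\sigma_2(\|w\|_\infty)/\mu\big).
\end{aligned}
$$

This has the form required in the definition of $\eta$-CGPS.

## 4 Incrementally quadratic nonlinear systems

We now apply Theorem 3.2 to the class studied in [11, Section 4],

$$
\dot x_1=Ax_1+Bu+E\pi(t,x_1)+w,\qquad y_1=Cx_1, \tag{11}
$$

where $C\ne0$. The nonlinearity is given implicitly by $\pi=p(t,C_qx+D_q\pi)$, and we assume that this equation determines $\pi(t,x)$. The abstract system is formed as in (2).

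**Definition 4.1** ([1]). A symmetric matrix $M$ is an *incremental multiplier matrix* for $p$ if, for all $t,q,q'$,

$$
\begin{bmatrix}q-q'\\ p(t,q)-p(t,q')\end{bmatrix}^T M\begin{bmatrix}q-q'\\ p(t,q)-p(t,q')\end{bmatrix}\ge0. \tag{12}
$$

**Assumption 4.1** ([11]). There are an incremental multiplier matrix $M$ for $p$, matrices $P=P^T\succ0$ and $L$, and a number $\alpha>0$ such that, with $A_c=A+BL$,

$$
\begin{bmatrix}PA_c+A_c^TP+2\alpha P&PE\\ E^TP&0\end{bmatrix}+\begin{bmatrix}C_q&D_q\\0&I\end{bmatrix}^TM\begin{bmatrix}C_q&D_q\\0&I\end{bmatrix}\preceq0. \tag{13}
$$

Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest eigenvalues of $P$, and let $\ell=\|L^TB^TPBL\|$.

**Theorem 4.1.** *Let $\Sigma$ be the system (11) with $U=U'(t)=\mathbb R^m$, and let Assumption 4.1 hold. Suppose that every $w\in\mathcal W$ satisfies*

$$
\eta+\frac{\sqrt{\max\{\alpha^2\bar\lambda\eta^2,\ 2\ell\eta^2+2\bar\lambda\|w\|_\infty^2\}}}{\alpha\sqrt{\underline\lambda}}\le\frac{\varepsilon}{\|C\|}. \tag{14}
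$$

*Then the interface $u=v+L(x_1-x_2)$ gives $\Sigma'\preceq_{\mathcal S}^{(\varepsilon,\tilde\varepsilon)}\Sigma$ for every $\tilde\varepsilon\ge0$.*

**Proof:** The interface is admissible because $U=\mathbb R^m$. Put $\delta=x_1-\hat x_2$, $d=\hat x_2-x_2$ and $\Phi=\pi(t,x_1)-\pi(t,\hat x_2)$. Then $\|d\|\le\eta$ and

$$
\dot\delta=A_c\delta+E\Phi+BLd+w.
$$

Evaluate the quadratic form (13) at $(\delta,\Phi)$. The two arguments of $p$ differ by $C_q\delta+D_q\Phi$, so the term containing $M$ is nonnegative by (12). Hence $V=\delta^TP\delta$ satisfies $2\delta^TP(A_c\delta+E\Phi)\le-2\alpha V$. Applying $2\delta^TPb\le\frac\alpha2V+\frac2\alpha b^TPb$ with $b=BLd$ and with $b=w$, we obtain, as in [11],

$$
\dot V\le-\alpha V+\frac{2\ell}{\alpha}\eta^2+\frac{2\bar\lambda}{\alpha}\|w\|_\infty^2.
$$

Thus (4) and (5) hold with

$$
\underline\alpha(s)=\underline\lambda s^2,\quad \bar\alpha(s)=\bar\lambda s^2,\quad \sigma_1(s)=\frac{2\ell s^2}{\alpha},\quad \sigma_2(s)=\frac{2\bar\lambda s^2}{\alpha},\quad \mu=\alpha.
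$$

Assumption 3.1 holds with $\rho=\|C\|$. For these data, (14) gives $\eta<\varepsilon/\rho$ and (10), so Theorem 3.2 applies. $\square$

**Remark 4.1.** The condition on $\eta$ in [11, Theorem 4.1] can be written as

$$
\eta+\frac{\eta\sqrt{\alpha^2\bar\lambda+2\ell}+2\sqrt{\bar\lambda}\,\|w\|_\infty}{\alpha\sqrt{\underline\lambda}}\le\frac{\varepsilon}{\|C\|}. \tag{15}
$$

The square of the numerator in (15) dominates both entries of the maximum in (14). Hence (15) implies (14), and that theorem follows. In [11] it is deduced from the main theorem. However, (15) does not imply (7) for the data above, as Example 1 shows. The weaker condition (10) supplies the missing step.

## 5 Examples

Both examples use the scalar system

$$
\dot x_1=u+w,\qquad y_1=x_1,\qquad U=U'(t)=\mathbb R,\qquad W=[-\eta,\eta].
$$

This is (11) with $A=E=0$ and $B=C=1$. Assumption 4.1 holds with $M=0$, $P=\alpha=1$ and $L=-1$. The interface is $u=v-(x_1-x_2)$, and the Lyapunov data are

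$$
\underline\alpha(s)=\bar\alpha(s)=s^2,\qquad \sigma_1(s)=\sigma_2(s)=2s^2,\qquad \mu=\rho=1.
$$

### 5.1 Example 1

Imposing each smallness condition for all $w\in\mathcal W$ gives the following requirements.

| Condition | Requirement on the precision |
|---|---|
| (7), from [11, Theorem 3.2] | $\varepsilon>(2+4\sqrt2)\eta\approx7.66\,\eta$ |
| (15), from [11, Theorem 4.1] | $\varepsilon\ge(3+\sqrt3)\eta\approx4.73\,\eta$ |
| (10) | $\varepsilon\ge3\eta$ |

The last value is the exact worst-case error of this interface. To see this, take $x_1(0)=\eta$, $x_2(0)=0$ and $w\equiv\eta$. Given $0<a<\eta$, $T>1$ and $\tau>0$, let $v=-a$ on $[0,1)$, let $v=2a/\tau$ on $[T,T+\tau)$, and let $v=0$ elsewhere.

Then $|\hat x_2|\le a<\eta$, so $x_2\equiv0$. The function $z=x_1-\eta$ solves $\dot z=-z+v$ with $z(0)=0$. Therefore

$$
y_1(T+\tau)-y_2(T+\tau)=\eta-a(e-1)e^{-(T+\tau)}+2a\,\frac{1-e^{-\tau}}{\tau}.
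$$

This tends to $3\eta$ as $T\to\infty$, $\tau\to0$ and $a\to\eta$.

### 5.2 Example 2

Take $\varepsilon=8\eta$. Then $\tilde\varepsilon=\sqrt8\,\eta>\eta$ in (6), and all hypotheses of Theorem 3.1 hold. Fix an initial pair, the abstract input $v\equiv0$, and any open-loop signal $u$ on $[0,\infty)$. The concrete outputs for $w\equiv\eta$ and $w\equiv-\eta$ differ by $2\eta t$ at time $t$. For $t>8$ this exceeds $2\varepsilon$, so they cannot both lie within $\varepsilon$ of the abstract output. The control in Definition 3.3 must therefore be allowed to use feedback.

## 6 Conclusion

Under the hypotheses of Yu and Dimarogonas, the coupled systems start in the sublevel set $\{V\le\underline\alpha(\varepsilon/\rho-\eta)\}$ and never leave it. This fact proves their simulation theorem without an ultimate boundedness lemma or an intermediate stability theorem. It also shows that their smallness condition can be replaced by (10), which is exact for the interface of Example 1. As in [11], an admissible interface is assumed in the general theorem, and constructing one under input constraints remains a separate design problem.
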